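# A Short Proof of the Pathlet Rounding Bound through Random Walks

Claude

*Autonomous unpublished manuscript*

## Abstract

Pathlet dictionary learning represents trajectories on a road network as concatenations of shared subpaths. Tang, Peng and Li (2023) round a fractional solution of this problem with prescribed entrywise probabilities. They claim that the result is cheap and covers every trajectory with probability at least $\frac12-|T|e^{-\theta}$. In this paper, a short proof of this inequality is given. The prescribed probabilities are realized by a random walk along each trajectory, so that for $\theta\ge1$ covering is certain and the error term disappears. The choice of sampler is essential. The original proof treats the entries as independent, and we show that the inequality is false in that case, even when the fractional optimum is unique. Two corrected bounds for independent sampling are also proved.

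## 1 Introduction

Vehicles on a road network share long stretches of their routes. A small dictionary of such stretches, called pathlets, can therefore describe a large trajectory dataset. Choosing the dictionary is an integer program, which raises the question of how much is lost by solving its relaxation and rounding.

Chen et al. [1] introduced the problem and solved a separable lower bound by dynamic programming. Agarwal et al. [2] gave approximation algorithms for a geometric variant, and Alix and Papagelis [3] built dictionaries by reinforcement learning. Tang et al. [4] proposed randomized rounding with a probabilistic bound, and a similar rounding step was later used for trajectory generation [5]. The proof in [4], the only one we know, follows the textbook analysis of set cover [6, Chapter 14]. However, it takes a union bound over all edges of all trajectories and counts only $|T|$ events, one per trajectory.

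In this paper, we avoid that union bound. The fractional weights on one trajectory form a unit flow from its start to its end, and a walk that follows the flow always covers the trajectory. Only the cost remains to be estimated, which takes one line and Markov's inequality.

The statement in [4] prescribes the probability of each entry but not their joint distribution. We prove it, with the same probabilities and constants, for the walk sampler (Theorem 1). **For independent entries, which the proof in [4] assumes, the statement is false** (Theorem 3). For that sampler we prove bounds with a larger error term (Theorem 2).

The tools are classical. Rounding a flow to a random path is due to Raghavan and Thompson [7], and the walk form is described in [8, Appendix C]. Wu and Lu [9, Lemma 2.15] give a general polyhedral construction of random covers with dominated marginals. Our contribution is the application to pathlets, together with the counterexample and the corrections. None of our proofs relies on a cited result.

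## 2 Preliminary

**Terminology.** Let $T$ be a nonempty set of trajectories in a directed graph. Each trajectory is a nonempty sequence of consecutive edges. Since trajectories are recorded by binary vectors, we take the edges of each to be distinct. The candidate set $\overline P$ consists of all subpaths of trajectories. A *tiling* of $t$ is a sequence of candidates whose concatenation is $t$. We write $\|A\|$ for the sum of the entries of a nonnegative matrix $A$.

**Problem definition.** One tiling is to be chosen for each trajectory. The cost is the number of distinct pathlets used, plus $\lambda>0$ times the total number of pieces.

## 3 Methodology

### 3.1 Problem Formulation

Let $M$ be the edge–trajectory incidence matrix and $D$ the edge–pathlet incidence matrix. A matrix $R\in[0,1]^{\overline P\times T}$ is *feasible* if $DR=M$ and $R_{p,t}=0$ whenever $p$ is not a subpath of $t$. The second condition expresses concatenation, and it follows from the first when $t$ does not revisit a vertex. The cost of $R$ is

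$$C(R)=\sum_{p}\max_{t}R_{p,t}+\lambda\|R\| .$$

In [4], $R^*$ is a feasible matrix of least cost. Given $\theta>0$, it is rounded to a random binary matrix $R^r$ with

$$\Pr[R^r_{p,t}=1]=q_{p,t}:=\min(1,\theta R^*_{p,t}). \tag{1}$$

Put $K=\theta\frac{\lambda+1}{\lambda}$. The event of interest is

$$\mathcal G=\{\,C(R^r)\le 2K\,C(R^*)\ \text{ and }\ DR^r\ge M\,\},$$

and the claim of [4] is that $\Pr[\mathcal G]\ge\frac12-|T|e^{-\theta}$.

### 3.2 Randomized Rounding with Random Walks

The sampler first draws one tiling per trajectory and then adjusts the probabilities to match (1).

> **Algorithm 1: Rounding by random walks**
>
> **Input:** a feasible matrix $R^*$ and $\theta>0$. **Output:** a binary matrix $R^r$.
>
> *Step 1: draw the tilings.* Set $X=0$. For each $t$, begin at the start of $t$ and repeat the following until its end is reached. Among the subpaths of $t$ starting at the current position, choose $p$ with probability proportional to $R^*_{p,t}$. Set $X_{p,t}=1$ and move to the end of $p$.
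>
> *Step 2: rescale.* If $\theta\ge1$, obtain $R^r$ by changing each zero of $X$ to one with probability $(q_{p,t}-R^*_{p,t})/(1-R^*_{p,t})$. If $\theta<1$, output $X$ with probability $\theta$ and the zero matrix otherwise.

**Theorem 1 (Probabilistic Bound).** *For all $\theta,\lambda>0$ and every feasible $R^*$, the output of Algorithm 1 satisfies (1), and*

$$\Pr\Big[C(R^r)\le 2\theta\tfrac{\lambda+1}{\lambda}C(R^*)\ \text{ and }\ DR^r\ge M\Big]\ \ge\ \min(1,\theta)-\tfrac12\ \ge\ \tfrac12-|T|e^{-\theta}.$$

Thus, for any $\theta\ge1$, at most two samples are needed on average, whatever the size of the dataset. At $\theta=1$ the output even satisfies the original constraint $DR^r=M$. The complete proof is Appendix A.

### 3.3 Independent Rounding

Suppose now that the entries in (1) are drawn independently. The bound then holds with $|T|$ replaced by the total trajectory length $\|M\|$, or by $K|T|$.

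**Theorem 2 (Corrected Bound).** *Let the entries of $R^r$ be independent and satisfy (1).*

*(a) For all $\theta>0$ and every feasible $R^*$, $\ \Pr[\mathcal G]\ge\frac12-\|M\|e^{-\theta}$.*

*(b) If $\theta\ge1$ and $R^*$ is optimal, then $\ \Pr[\mathcal G]\ge\frac12-K|T|e^{-\theta}$.*

Part (a) is what the argument of [4] gives once the events are counted correctly. Part (b) keeps the feature of the original claim that trajectory lengths do not appear. The proofs are in Appendix B. The next result shows that a correction is unavoidable.

**Theorem 3 (Counterexample).** *Let $0<\lambda<1$ and let $n>2/(1-\lambda)$ be an integer. There is a set of $n^2+n$ distinct simple trajectories whose relaxation has a unique optimum, and for which independent rounding with $0<\theta<n$ satisfies*

$$\Pr[DR^r\ge M]\le\exp\!\big(-n^2(1+\theta)(1-\theta^2/n)\,e^{-\theta}\big). \tag{2}$$

For example, take the values $\lambda=0.1$ and $\theta=\ln(4|T|)$ that appear in [4]. The claimed success probability is at least $1/4$. The right side of (2) is below $0.05$ for $n=1000$, and it tends to $0$ as $n\to\infty$. Since the optimum is unique, no choice among optimal solutions avoids this failure. The construction is in Appendix C.

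The factor $\theta$ in $K$ is also needed. Choose $\theta>1$ with $\theta|T|e^{-\theta}=2$. Then the right side of (2) tends to $e^{-2}<\frac12$. So for fixed $\lambda<1$, no bound $\frac12-g(\theta)|T|e^{-\theta}$ with $g(\theta)=o(\theta)$ holds for independent rounding.

## 4 Comparison with Previous Work

Table 1 lists the ingredients of the two proofs. Both finish with Markov's inequality. In ours, conservation of flow replaces the estimate of covering probabilities, and a pointwise inequality replaces the analysis of row maxima.

**Table 1: Ingredients of the proofs.**

| | Proof in [4] | Appendix A |
|---|---|---|
| Covering | product formula, exponential estimate, union bound over edges | a walk along a unit flow |
| Cost | distribution of each row maximum, and a multivariate lemma proved by differentiation | a maximum is at most a sum |
| Independence of entries | used in both parts | not used |
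| Valid bound for $\theta\ge1$ | $\frac12-\lVert M\rVert e^{-\theta}$, after correction | $\frac12$ |

The cost argument applies to any sampler satisfying (1), so it also shortens the analysis of independent rounding.

## 5 Conclusion and Future Work

In this study, we proved the pathlet rounding bound by drawing a tiling of each trajectory from its fractional flow. We also showed that the bound fails for independent entries and gave corrected versions. The cost estimate ignores the savings from pathlets shared between trajectories. A natural next step is to correlate the walks of different trajectories in order to improve the factor $(\lambda+1)/\lambda$ for small $\lambda$.

## References

[1] C. Chen, H. Su, Q. Huang, L. Zhang and L. Guibas. Pathlet learning for compressing and planning trajectories. *ACM SIGSPATIAL*, 2013.

[2] P. K. Agarwal, K. Fox, K. Munagala, A. Nath, J. Pan and E. Taylor. Subtrajectory clustering: models and algorithms. *PODS*, 2018.

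[3] G. Alix and M. Papagelis. PathletRL: trajectory pathlet dictionary construction using reinforcement learning. *ACM SIGSPATIAL*, 2023.

[4] Y. Tang, Z. Peng and Y. Li. Explainable trajectory representation through dictionary learning. *ACM SIGSPATIAL*, 2023. arXiv:2312.08052.

[5] Y. Tang, Y. Tang, Z. Zhao, Z. Zhang and Y. Li. Data-efficient and robust trajectory generation through pathlet dictionary learning. *Conference on Parsimony and Learning*, PMLR 328:1072–1089, 2026.

[6] V. V. Vazirani. *Approximation Algorithms*. Springer, 2001.

[7] P. Raghavan and C. D. Thompson. Randomized rounding: a technique for provably good algorithms and algorithmic proofs. *Combinatorica* 7:365–374, 1987.

[8] G. Even, M. Medina and A. Rosén. A constant approximation algorithm for scheduling packets on line networks. arXiv:1602.06174, 2016.

[9] Q. Wu and Y. Lu. Exact random covers of metric trees: balanced rounding, duality, and sharp thresholds. arXiv:2608.18967, 2026.

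[10] W. L. Stevens. Solution to a geometrical problem in probability. *Annals of Eugenics* 9:315–320, 1939.

## Appendix A. Proof of Probabilistic Bound

**Step 1 of proof (covering).** Fix $t$, number the positions along it $0,\dots,\ell$, and give each subpath $p$ the weight $R^*_{p,t}$. Let $w_i$ be the total weight starting at $i$. Every edge of $t$ carries total weight $1$. Hence $w_0=1$, and comparing the two edges that meet at $0<i<\ell$ shows that the weight ending at $i$ is also $w_i$. In particular, the walk never gets stuck.

By induction, the walk visits each $i<\ell$ with probability $w_i$. Indeed, a pathlet of positive weight starting at $h<i$ is taken with probability $w_h\cdot R^*_{p,t}/w_h=R^*_{p,t}$, and we sum over the pathlets ending at $i$. Therefore

$$DX=M\ \text{ always},\qquad \mathbb E[X]=R^*. \tag{3}$$

The rescaling step moves each probability from $R^*_{p,t}$ to $q_{p,t}$, which gives (1). It keeps all the ones of $X$ with probability $\min(1,\theta)$, so $\Pr[DR^r\ge M]\ge\min(1,\theta)$.

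**Step 2 of proof (cost).** A maximum of nonnegative numbers lies between zero and their sum, so $\lambda\|R\|\le C(R)\le(1+\lambda)\|R\|$ for every $R\ge0$. By (1),

$$\mathbb E[C(R^r)]\le(1+\lambda)\,\theta\,\|R^*\|\le K\,C(R^*).$$

By Markov's inequality, $C(R^r)$ exceeds $2K\,C(R^*)$ with probability at most $\frac12$. Hence

$$\Pr[\mathcal G]\ge\Pr[DR^r\ge M]-\tfrac12. \tag{4}$$

The theorem follows, since $\min(1,\theta)\ge1-e^{-\theta}$ and $|T|\ge1$. ∎

## Appendix B. Proof of Corrected Bound

Inequality (4) used only (1), so it remains to bound the probability that some edge is uncovered.

**Proof of (a).** As in [4, 6], an edge $e$ of $t$ is uncovered with probability

$$\prod_{p\ni e}(1-q_{p,t})\le\prod_{p\ni e}e^{-\theta R^*_{p,t}}=e^{-\theta}.$$

There are $\|M\|$ pairs $(e,t)$, so the union bound gives (a). This part holds for arbitrary binary $D$ and $M$ with $DR^*=M$. ∎

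**Proof of (b).** We count gaps instead of edges, as in the classical problem of covering a circle by random arcs [10]. If $t$ is not covered, its first uncovered edge either begins $t$ or immediately follows a selected pathlet. The selection of a pathlet $p$ is independent of whether the next edge is covered, because $p$ does not contain that edge.

Put $s_t=\sum_pR^*_{p,t}$. The pathlets that end before the end of $t$ have total weight $s_t-1$. For $\theta\ge1$ we obtain

$$\Pr[t\text{ is not covered}]\le e^{-\theta}\big(1+\theta(s_t-1)\big)\le\theta s_te^{-\theta}.$$

The sum over $t$ is $\theta\|R^*\|e^{-\theta}$. Using each trajectory as its own pathlet is feasible, so optimality gives $\lambda\|R^*\|\le C(R^*)\le(1+\lambda)|T|$. The sum is therefore at most $K|T|e^{-\theta}$. ∎

## Appendix C. Counterexample for Independent Rounding

**Step 1 of proof (the instance).** Take a highway $v_1\to\dots\to v_n$ with entrances $a_r\to v_1$ and exits $v_n\to b_s$ for $1\le r,s\le n$. Add one edge $z\to a_1$. Write $[x,y]$ for the unique directed path from $x$ to $y$. The dataset consists of the $n^2$ trajectories $t_{rs}=[a_r,b_s]$ and the $n$ trajectories $u_i=[z,v_i]$.

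Define a feasible matrix $\widehat R$ as follows.

- Column $t_{rs}$ has weight $1/n$ on each of $[a_r,v_i]$ and $[v_i,b_s]$, for $1\le i\le n$.
- Column $u_i$ has weight $1/n$ on each of $[z,a_1]$ and $[a_1,v_i]$, and weight $1-1/n$ on $u_i$ itself.

**Step 2 of proof ($\widehat R$ is the unique optimum).** We divide the unit dictionary cost of each pathlet among the trajectories. Chen et al. [1] do this with equal shares, as recalled in [4]. We use the shares $\alpha_{p,t}$ in Table 2, with all unlisted shares equal to zero. Every candidate appears in the table, and its shares sum to $1$.

**Table 2: Shares of the dictionary cost.**

| Pathlet $p$ | Positive shares $\alpha_{p,t}$ |
|---|---|
| $t_{rs}$ or $u_i$ | $1$ to that trajectory |
| $[v_i,b_s]$ | $1/n$ to $t_{rs}$ for each $r$ |
| $[a_r,v_i]$, $r>1$ | $\beta_r=1/n$ to $t_{rs}$ for each $s$ |
| $[a_1,v_i]$ | $\beta_1=(\lambda+1/n)/n$ to $t_{1s}$ for each $s$, and $1-\lambda-1/n$ to $u_i$ |
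| $[z,a_1]$ | $1/n$ to $u_i$ for each $i$ |
| $[v_j,v_i]$, $j<i$ | $1$ to $u_i$ |

Let the price of a tiling of $t$ be the sum of $\lambda+\alpha_{p,t}$ over its pieces, and let $m_t$ be the least price. By (3), each column of a feasible $R$ is an average of tilings. Hence

$$C(R)\ \ge\ \sum_t\sum_p(\lambda+\alpha_{p,t})R_{p,t}\ \ge\ \sum_t m_t. \tag{5}$$

The first inequality is tight exactly when $R_{p,t}$ equals the maximum of row $p$ whenever $\alpha_{p,t}>0$. The second is tight exactly when each column is an average of cheapest tilings. These tilings are as follows.

- For $t_{rs}$, the one-piece tiling has price $1+\lambda$, and a tiling with $k\ge2$ pieces has price $k\lambda+\beta_r+1/n$. Since $\beta_r\le1/n$ and $2/n<1-\lambda$, the cheapest tilings are exactly the $n$ two-piece ones.
- For $u_i$, the one-piece tiling and the tiling $[z,a_1],[a_1,v_i]$ both have price $1+\lambda$. Every other tiling ends with some $[v_j,v_i]$ and has price at least $1+2\lambda$.

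The matrix $\widehat R$ meets both tightness conditions. It is therefore optimal, and every optimum $R$ meets them too.

For such an $R$, let $\mu_{rsi}$ be the weight of the tiling that splits $t_{rs}$ at $v_i$. Tightness in row $[a_r,v_i]$ shows that $\mu_{rsi}$ does not depend on $s$, and tightness in row $[v_i,b_s]$ shows that it does not depend on $r$. Call it $\mu_i$. By row $[a_1,v_i]$, the two-piece tiling of $u_i$ also has weight $\mu_i$. By row $[z,a_1]$, this weight does not depend on $i$. Since $\sum_i\mu_i=1$, we get $\mu_i=1/n$ and $R=\widehat R$.

**Step 3 of proof (covering fails).** Each of the $2n$ pathlets in the support of column $t_{rs}$ is selected independently with probability $q=\theta/n$. With probability $(1-q)^n$, no prefix $[a_r,v_i]$ is selected, and $t_{rs}$ is not covered. Otherwise, let $[a_r,v_i]$ be the longest selected prefix. Then covering fails exactly when no suffix $[v_j,b_s]$ with $j\le i$ is selected. The failure probability is therefore

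$$f=(1-q)^n+\sum_{i=1}^n q(1-q)^{n-i}(1-q)^{i}=(1+\theta)(1-q)^n .$$

Since $(1-q)e^{q}\ge1-q^2$, Bernoulli's inequality gives $(1-q)^n\ge e^{-\theta}(1-\theta^2/n)$. The $n^2$ columns $t_{rs}$ are independent, so

$$\Pr[DR^r\ge M]\le(1-f)^{n^2}\le e^{-n^2f},$$

which proves (2). ∎

For $n=1000$ and $\theta=\ln(4|T|)$, we have $15.2<\theta<15.21$ and $n^2e^{-\theta}=1/4.004$. The exponent in (2) is then below $-3.1$, and $e^{-3.1}<0.05$.
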